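\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prp}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Not}[Thm]{Notations}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Prf}[Thm]{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\DeclareMathOperator{\KL}{KL}

\title{A short proof of approximate growth optimality\\
in simulation-based hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given i.i.d.\ data from $Q$, we consider the test of $H_0: Q=P_0$ against
$H_1: Q=P_1$ when both models can be simulated but neither has a tractable
density. Forr\'e and Brenner learn an e-variable for this test, which compares
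each observation with $K$ null simulations, and prove that it is approximately
growth optimal. We give a shorter, self-contained proof of their full theorem,
with the same constants. The main step is one application of the
Cauchy--Schwarz inequality. It shows that normalizing a score by $K$
simulations costs at most $\log(1+\chi^2(P_1\|P_0)/(K+1))$ in e-power, whether
or not the score is optimal. We therefore need neither the maximizer of the
training objective nor its derivatives. The same argument allows the uniform
approximation error to be replaced by a Kullback--Leibler divergence.
\end{abstract}

\section{Introduction}

In collider physics, as in many other sciences, a hypothesis is often specified
by a program that generates events. The likelihood ratio $r=\frac{dP_1}{dP_0}$
between two such hypotheses cannot be evaluated, so one learns a score
$g\approx\log r$ from simulations, see \cite{CBL20}. If the experiment is to be
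monitored while it runs, this score has to be converted into a fair bet against
the null hypothesis, see \cite{Sha21,GHK24,RW25}. One way to do so is to divide
$e^g$ at the observation by its average over the observation and $K$ fresh null
simulations. The result is known as a \emph{soft-rank e-variable}, see
\cite{RW25,Kon23,DER26}, and its expected logarithm as the \emph{InfoNCE
objective}, see \cite{OLV18,Poo19,Ryu25}.

Forr\'e and Brenner \cite{FB26} train the score on this objective. Their main
theorem, \emph{approximate growth optimality}, says that the learned bet
asymptotically misses the best growth rate $\KL(P_1\|P_0)$ by at most
\begin{align}
 \log\left(1+\frac{\chi^2(P_1\|P_0)}{K+1}\right)+\frac12\epsilon^2+\xi_K,
\end{align}
where $\epsilon$ is the uniform approximation error of the score class and
$\xi_K$ is the optimization error. Their proof starts with a uniform law of
large numbers. It then uses that $\log r$ maximizes the objective, which is
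derived from an auxiliary classification problem with $K+1$ classes. The
objective is expanded to second order around this maximizer, and its value at
the maximizer is estimated separately.

Bounds that apply directly to a non-optimal score are also known, see
\cite{DER26,Bor26,Whi26}. The closest is \cite[Theorem~2(iii)]{Bor26}, credited
there to \cite[Theorem~3]{DER26}. Its penalty depends on the score and can
exceed the one above at first order in $\epsilon$, so it does not yield the
theorem, see Remark~\ref{rem:jensen}. The penalty in
\cite[Proposition~1]{Whi26} depends on the range of the score. We know of no
proof of the theorem besides the original one.

In this paper, we take the two approximations in the opposite order: 1.)~we
remove the $K$ simulations, at a cost that does not depend on the score, and
2.)~we compare the score with $\log r$, which is then a question about a single
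bounded random variable. The first step is an application of the
Cauchy--Schwarz inequality, and the second is Hoeffding's lemma, whose two-line
proof we include. This is where the simplification lies. For the uniform law of
large numbers we use the classical covering argument, see
\cite{Wal49,Jen69,Vaa98}, written out in full, and claim no novelty.

\section{E-variables and their e-power}

We recall the notions needed to state the theorem, see
\cite{Sha21,GHK24,RW25}.

\begin{Def}[E-variables and e-power]
For a null distribution $\Pbb_0$ and an alternative $\Pbb_1$, an
\emph{e-variable} is a random variable $E\ge0$ with $\E_{\Pbb_0}[E]\le1$. Its
\emph{e-power} is $\E_{\Pbb_1}[\log E]$.
\end{Def}

Under the null, the running product of independent copies of $E$ exceeds
$1/\alpha$ at some time with probability at most $\alpha$, see \cite{Vil39}.
Under the alternative, its exponential growth rate is the e-power.

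\begin{Not}
Throughout, $P_1\ll P_0$ are probability distributions on a measurable space
$\Omega$, and
\begin{align}
 r&:=\frac{dP_1}{dP_0}, &
 \KL&:=\KL(P_1\|P_0)=\E_{P_1}[\log r], &
 \chi^2&:=\chi^2(P_1\|P_0)=\operatorname{Var}_{P_0}(r).
\end{align}
For $K\ge1$, the tuple $X=(X_0,\dots,X_K)$ consists of one observation $X_0$
and $K$ null simulations. Its distributions under the two hypotheses are
\begin{align}
 \Pbb_0&:=P_0^{\otimes(K+1)}, & \Pbb_1&:=P_1\otimes P_0^{\otimes K}, &
 \text{so that}\quad \frac{d\Pbb_1}{d\Pbb_0}&=r(X_0).
\end{align}
For a function $f$ on $\Omega$ we write
$\bar f:=\frac1{K+1}\sum_{k=0}^Kf(X_k)$. Finally, $s_\pm:=\max(0,\pm s)$.
\end{Not}

\section{Growth of e-variables in the simulation-based setting}

Let $f\ge0$ be a function on $\Omega$, and let $F\ge0$ be a symmetric function
of $X_0,\dots,X_K$. The coordinates are exchangeable under $\Pbb_0$, so
$\E_{\Pbb_0}[f(X_k)F]$ is the same for all $k$. Averaging over $k$ proves the
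following standard identity.

\begin{Lem}[Symmetrization]\label{lem:sym}
For measurable $f\ge0$ and measurable symmetric $F\ge0$:
\begin{align}
 \E_{\Pbb_0}[f(X_0)\,F]=\E_{\Pbb_0}[\bar f\,F].
\end{align}
\end{Lem}

A \emph{score} is a measurable map $g:\Omega\to\R$. With $h:=e^g$ we put
\begin{align}
 E^{(K,g)}&:=\frac{h(X_0)}{\bar h}\in(0,K+1], &
 J_K(g)&:=\E_{\Pbb_1}\big[\log E^{(K,g)}\big].
\end{align}
Lemma~\ref{lem:sym} with $f=h$ and $F=1/\bar h$ gives
$\E_{\Pbb_0}[E^{(K,g)}]=1$. So $E^{(K,g)}$ is an e-variable with e-power
$J_K(g)$. If we could normalize $h$ exactly, the e-power would be the
Donsker--Varadhan objective, see \cite{DV75,Poo19}:
\begin{align}
 J_\infty(g):=\E_{P_1}[g]-\log\E_{P_0}[e^g].
\end{align}
To compare the two, we use Lemma~\ref{lem:sym} once more, now with $f=r$. On
symmetric functions, the density $r(X_0)$ of $\Pbb_1$ may be replaced by the
sample mean $\bar r$, whose variance is only $\chi^2/(K+1)$. The
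Cauchy--Schwarz inequality turns this into the lower bound
below.\footnote{The ingredients are known. The symmetrized alternative appears
in \cite{Kon23,Ryu25,FB26}. Second moments of such mixtures are a standard tool
in minimax testing, see \cite{IS03}. The Cauchy--Schwarz step is the R\'enyi
change of measure of order two, see \cite{ACD15}. We have not seen the resulting
bound \eqref{eq:lower} stated before, except for $g=\log r$ in \cite{FB26}. The
upper bound \eqref{eq:upper} and its proof are standard, see
\cite{Poo19,Sha21}.}

\begin{Prp}[The cost of $K$ simulations, see Proof~\ref{prf:cost}]
\label{prp:cost}
Let $\chi^2<\infty$ and $K\ge1$. Then $\log r\in L^1(P_1)$, and every score $g$
satisfies
\begin{align}
 J_K(g)\le\KL. \label{eq:upper}
\end{align}
If $g\in L^1(P_1)$ and $e^g\in L^1(P_0)$, then also
\begin{align}
 J_K(g)\ge J_\infty(g)-\log\left(1+\frac{\chi^2}{K+1}\right). \label{eq:lower}
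\end{align}
\end{Prp}

We turn to scores that are learned from simulations.

\begin{Not}\label{not:learn}
Let $(g_\theta)_{\theta\in\Theta}$ be a family of scores, and let
$X^{(1)},X^{(2)},\dots$ be i.i.d.\ training tuples from $\Pbb_1$. We put
\begin{align}
 \ell_\theta&:=\log E^{(K,g_\theta)}, &
 J_K(\theta)&:=\E_{\Pbb_1}[\ell_\theta], &
 J_{K,N}(\theta)&:=\frac1N\sum_{n=1}^N\ell_\theta(X^{(n)}).
\end{align}
Estimators $\hat\theta_{K,N}$ are \emph{near-maximizing} with (possibly random)
gaps $\xi_{K,N}$ if
\begin{align}
 J_{K,N}(\hat\theta_{K,N})&\ge\sup_{\theta\in\Theta}J_{K,N}(\theta)-\xi_{K,N}, &
 \xi_K&:=\limsup_{N\to\infty}\xi_{K,N}\in[0,\infty).
\end{align}
Thus $J_K(\hat\theta_{K,N})$ is the e-power of the learned e-variable on a fresh
tuple. The symbol $\Pr$ and the words ``almost surely'' refer to the randomness
of the training.
\end{Not}

The following is the main theorem of \cite[Section~3]{FB26}.

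\begin{Thm}[Approximate growth optimality, see Proof~\ref{prf:main}]
\label{thm:main}
With Notations~\ref{not:learn}, suppose:
\begin{enumerate}[series=asm]
 \item The parameter space $\Theta$ is compact and metric. \label{a:comp}
 \item At each $z\in\Omega$, the value $g_\theta(z)$ depends continuously on
       $\theta$. \label{a:cont}
 \item $J_K$ is not identically $-\infty$ on $\Theta$. \label{a:nondeg}
 \item $\sup_\theta(g_\theta)_+\in L^1(P_0)$ and
       $\sup_\theta(g_\theta)_-\in L^1(P_1)$. \label{a:env}
\end{enumerate}
Then, for each $K\ge1$ and each near-maximizing sequence, almost surely:
\begin{gather}
 \Delta_{K,N}:=\sup_{\theta\in\Theta}|J_{K,N}(\theta)-J_K(\theta)|
   \overset{N\to\infty}{\longrightarrow}0, \label{eq:ulln}\\
 \liminf_{N\to\infty}J_K(\hat\theta_{K,N})
   \ge\sup_{\theta\in\Theta}J_K(\theta)-\xi_K. \label{eq:near}
\end{gather}
Suppose further:
\begin{enumerate}[resume=asm]
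 \item $\sup_{z\in\Omega}|g_{\theta_0}(z)-\log r(z)-c|\le\epsilon$ for some
       $\theta_0\in\Theta$, $c\in\R$ and $\epsilon\in[0,\infty)$.
       \label{a:approx}
 \item $\chi^2<\infty$. \label{a:chi}
\end{enumerate}
Then, almost surely:
\begin{align}
 \KL\;\ge\;\liminf_{N\to\infty}J_K(\hat\theta_{K,N})\;\ge\;
 \KL-\log\left(1+\frac{\chi^2}{K+1}\right)-\frac12\epsilon^2-\xi_K.
 \label{eq:agro}
\end{align}
If moreover $\KL>\frac12\epsilon^2+\sup_{K\ge1}\xi_K$ almost surely, then for
every $\delta>0$ there is a $K$ such that
$\Pr\big(J_K(\hat\theta_{K,N})>0\big)>1-\delta$ for all sufficiently large $N$.
\end{Thm}

Assumption~\ref{a:nondeg} is listed only to match \cite{FB26}. It follows from
assumption~\ref{a:env}, and we do not use it.

\begin{Rem}[Why Jensen's inequality alone does not suffice]\label{rem:jensen}
The direct estimate $\E_{\Pbb_1}[\log\bar h]\le\log\E_{\Pbb_1}[\bar h]$ gives
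the bound of \cite{DER26,Bor26}. This is \eqref{eq:lower} with $\rho-1$ in place
of $\chi^2$, where $\rho:=\E_{P_1}[h]/\E_{P_0}[h]$. The two bounds agree at
$g=\log r$. Now let $P_1\ne P_0$, let $\log r$ be bounded, and take
$g=(1+s)\log r$ with small $s>0$, so that $\epsilon=s\|\log r\|_\infty$ is
admissible. Then
\begin{align}
 \log\rho&=\psi(2+s)-\psi(1+s), & \psi(\beta)&:=\log\E_{P_0}[r^\beta].
\end{align}
Since $\psi$ is strictly convex, $\rho$ has a positive derivative at $s=0$. For
fixed $K$, the direct estimate thus loses a term of order $\epsilon$, whereas
\eqref{eq:agro} allows only $\frac12\epsilon^2$.
\end{Rem}

\begin{Rem}[The role of Hoeffding's lemma]
Take $P_1=P_0$ and a class consisting of one score $v$ with $|v|\le\epsilon$.
Then \eqref{eq:agro} gives $J_K(v)\ge-\frac12\epsilon^2$. By the law of large
numbers and bounded convergence, $J_K(v)\to J_\infty(v)$ as $K\to\infty$, and
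the limiting inequality is Hoeffding's lemma. So any proof of
Theorem~\ref{thm:main} also proves that lemma.
\end{Rem}

\section{An alternative approximation condition}

Assumption~\ref{a:approx} is used only to bound $J_\infty(g_{\theta_0})$ from
below, so it is easily replaced. Let $\chi^2<\infty$. For a score with
$e^g\in L^1(P_0)$, let $P_g$ be the distribution with $P_0$-density
$e^g/\E_{P_0}[e^g]$. If $\KL(P_1\|P_g)$ is finite, then
$\log\frac{dP_1}{dP_g}=\log r-g+\log\E_{P_0}[e^g]$ is $P_1$-integrable. Hence so
is $g$, and $J_\infty(g)=\KL-\KL(P_1\|P_g)$, as in
\cite[Theorem~2(ii)]{Bor26}. Inserting this into \eqref{eq:lower} and
\eqref{eq:near} proves:

\begin{Cor}[Approximation in Kullback--Leibler divergence]\label{cor:kl}
Under assumptions \ref{a:comp}, \ref{a:cont}, \ref{a:env} and \ref{a:chi}, the
inequalities \eqref{eq:agro} hold with $\frac12\epsilon^2$ replaced by
$\inf_\theta\KL(P_1\|P_{g_\theta})$, where the infimum runs over all
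$\theta\in\Theta$ with $e^{g_\theta}\in L^1(P_0)$.
\end{Cor}

For example, let $P_0=\mathcal N(0,1)$, $P_1=\mathcal N(\mu,1)$ and
$g_\theta(z)=\theta z$, with $\Theta\subseteq\R$ compact and $\mu\notin\Theta$.
No finite $\epsilon$ satisfies assumption~\ref{a:approx}, but
Corollary~\ref{cor:kl} applies with the gap
$\frac12\operatorname{dist}(\mu,\Theta)^2$.

\section{Discussion}

The $\chi^2$ penalty that Forr\'e and Brenner obtained for the likelihood ratio
is valid for every integrable score with a finite normalizing constant. Each of
the three losses in their theorem can therefore be bounded on its own: the
simulation loss by Cauchy--Schwarz, the approximation loss by Hoeffding's lemma,
and the optimization loss by the uniform law. Corollary~\ref{cor:kl} also
addresses their question about more practical measures of approximation error.
Their question about non-compact $\Theta$ is not treated here. It affects only
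the learning step, since Proposition~\ref{prp:cost} does not involve $\Theta$.

\appendix
\section*{Appendix}

\section{Classical theorems}

We use without proof the inequalities of Jensen and Cauchy--Schwarz, Taylor's
formula, dominated convergence, Fatou's lemma, and the strong law of large
numbers for integrable i.i.d.\ real random variables. The only other tool is the
following.

\begin{Lem}[Hoeffding's lemma, see \cite{Hoe63}]\label{lem:hoeffding}
If a random variable $v$ satisfies $|v|\le\epsilon$, then
$\log\E[e^v]\le\E[v]+\frac12\epsilon^2$.
\end{Lem}

\begin{proof}
For $M(s):=\E[e^{sv}]$ we have $(\log M)''\le M''/M\le\epsilon^2$. At $s=0$, the
function $\log M$ has value $0$ and derivative $\E[v]$. Apply Taylor's formula
on $[0,1]$.
\end{proof}

\section{Proofs}

\begin{Prf}[Proposition~\ref{prp:cost}]\label{prf:cost}
From $-1\le r\log r\le r^2$ we get $\log r\in L^1(P_1)$.

1.) \emph{Upper bound.} Since $\Pbb_1$ has $\Pbb_0$-density $r(X_0)$, Jensen's
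inequality gives
\begin{align}
 J_K(g)-\KL=\E_{\Pbb_1}\left[\log\frac{E^{(K,g)}}{r(X_0)}\right]
 \le\log\E_{\Pbb_1}\left[\frac{E^{(K,g)}}{r(X_0)}\right]
 \le\log\E_{\Pbb_0}\big[E^{(K,g)}\big]=0.
\end{align}

2.) \emph{Lower bound.} Under $\Pbb_0$, the sample mean $\bar r$ has mean $1$
and variance $\chi^2/(K+1)$. By Lemma~\ref{lem:sym} and Cauchy--Schwarz,
\begin{align}
 \E_{\Pbb_1}\Big[\sqrt{\bar h}\Big]^2
 =\E_{\Pbb_0}\Big[\bar r\,\sqrt{\bar h}\Big]^2
 \le\E_{\Pbb_0}[\bar r^2]\;\E_{\Pbb_0}[\bar h]
 =\left(1+\frac{\chi^2}{K+1}\right)\E_{P_0}[h].
\end{align}
Hence, by Jensen's inequality,
\begin{align}
 J_K(g)=\E_{P_1}[g]-2\,\E_{\Pbb_1}\Big[\log\sqrt{\bar h}\Big]
 \ge\E_{P_1}[g]-\log\E_{P_0}[h]-\log\left(1+\frac{\chi^2}{K+1}\right),
\end{align}
which is \eqref{eq:lower}. \qed
\end{Prf}

\begin{Prf}[Theorem~\ref{thm:main}]\label{prf:main}
1.) \emph{The uniform law.} We have $\bar h\le\max_kh(X_k)$, and therefore
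\begin{align}
 -g_\theta(X_0)_--\sum_{k=1}^Kg_\theta(X_k)_+\;\le\;\ell_\theta\;\le\;\log(K+1).
\end{align}
So $\sup_\theta|\ell_\theta|\in L^1(\Pbb_1)$ by
assumption~\ref{a:env}.\footnote{The map $\theta\mapsto\ell_\theta$ is pointwise
continuous, and then $J_K$ is continuous by dominated convergence. All suprema
over $\Theta$ or its open balls can thus be taken over a countable dense subset,
and are measurable.} Fix $\delta>0$. By assumption~\ref{a:cont} and dominated
convergence, each $\theta$ is the center of an open ball $B_\theta$ so small
that $D_\theta:=\sup_{\theta'\in B_\theta}|\ell_{\theta'}-\ell_\theta|$ has
$\E_{\Pbb_1}[D_\theta]<\delta$. Then
\begin{align}
 \sup_{\theta'\in B_\theta}|J_{K,N}(\theta')-J_K(\theta')|
 \le|J_{K,N}(\theta)-J_K(\theta)|
   +\frac1N\sum_{n=1}^ND_\theta(X^{(n)})+\E_{\Pbb_1}[D_\theta].
\end{align}
By the strong law, the right side tends almost surely to
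$2\,\E_{\Pbb_1}[D_\theta]<2\delta$. Finitely many of these balls cover $\Theta$,
so $\limsup_N\Delta_{K,N}\le2\delta$ almost surely. Taking
$\delta=1,\frac12,\frac13,\dots$ proves \eqref{eq:ulln}.

2.) \emph{Near-maximizers.} The claim \eqref{eq:near} follows from
\eqref{eq:ulln} and
\begin{align}
 J_K(\hat\theta_{K,N})\ge J_{K,N}(\hat\theta_{K,N})-\Delta_{K,N}
 \ge\sup_{\theta\in\Theta}J_K(\theta)-\xi_{K,N}-2\Delta_{K,N}.
\end{align}

3.) \emph{Growth.} The first inequality in \eqref{eq:agro} follows from
\eqref{eq:upper}. For the second, write $g_{\theta_0}=\log r+c+v$ with
$|v|\le\epsilon$. Then $g_{\theta_0}\in L^1(P_1)$ and
$\E_{P_0}[e^{g_{\theta_0}}]=e^c\,\E_{P_1}[e^v]<\infty$. By
Lemma~\ref{lem:hoeffding},
\begin{align}
 J_\infty(g_{\theta_0})=\KL+\E_{P_1}[v]-\log\E_{P_1}[e^v]
 \ge\KL-\frac12\epsilon^2.
\end{align}
Insert this into \eqref{eq:lower}, and the resulting bound on $J_K(\theta_0)$
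into \eqref{eq:near}.

4.) \emph{Positive e-power.} The margin $\KL-\frac12\epsilon^2-\sup_K\xi_K$ is
almost surely positive. For $K$ large enough, it therefore exceeds
$\log(1+\chi^2/(K+1))$ with probability greater than $1-\delta$. Almost surely
on that event, \eqref{eq:agro} gives $J_K(\hat\theta_{K,N})>0$ for all large
$N$. Fatou's lemma yields
$\liminf_N\Pr\big(J_K(\hat\theta_{K,N})>0\big)>1-\delta$. \qed
\end{Prf}

\end{document}
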